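# Nearly Tight Approximability of Non-monotone k-Submodular Maximization for k = 3 and k = 4

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-submodular function assigns a value to each way of placing items into $k$ disjoint sets. In the value oracle model, the best ratio for maximizing a non-negative $k$-submodular function without constraints is known for $k=2$ and for $k\ge5$. In the latter range it equals the monotone ratio $\frac{k}{2k-1}$. This paper treats the remaining cases $k=3,4$. We prove that a $0.5644$-approximation needs exponentially many queries without constraints, and hence also under a knapsack constraint. This is below the monotone ratios $\frac35$ and $\frac47$.

For the unconstrained problem, the bound is tight to within $0.003$. We give a randomized algorithm with $O(n^3)$ queries on $n$ items whose ratio for $k=3,4$ exceeds $\frac{\sqrt{17}-3}{2}=0.5615\ldots$ by a small absolute constant. The usual item-by-item analysis cannot go beyond $\frac{\sqrt{17}-3}{2}$.

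## 1 Introduction

Let $V$ be a set of $n$ items, and let $(k+1)^V$ be the family of $k$-tuples of pairwise disjoint subsets of $V$. The indices in $[k]=\{1,\dots,k\}$ are called *dimensions*. A function $f:(k+1)^V\to\mathbb R$ is *$k$-submodular* if

$$f(\mathbf x)+f(\mathbf y)\ge f(\mathbf x\sqcup\mathbf y)+f(\mathbf x\sqcap\mathbf y)$$

for all $\mathbf x=(X_1,\dots,X_k)$ and $\mathbf y=(Y_1,\dots,Y_k)$. Here the $i$-th set of $\mathbf x\sqcap\mathbf y$ is $X_i\cap Y_i$, and that of $\mathbf x\sqcup\mathbf y$ is $(X_i\cup Y_i)\setminus\bigcup_{j\ne i}(X_j\cup Y_j)$. The function is *monotone* if adding an item never lowers its value.

Such functions model influence maximization with $k$ topics and sensor placement with $k$ sensor types [8]. In *$k$-submodular knapsack maximization* (kSKM), items have costs and the selected items must fit a budget. An algorithm has ratio $\rho$ if its expected value is always at least $\rho$ times the optimum.

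Tang and Wang [12] analyzed a greedy algorithm for the kSKM by way of the unconstrained problem. They obtained $0.328$ for monotone functions and $0.249$ for non-monotone ones. A similar gap appears in much of the literature, and one would like to know whether it belongs to the problem or to the analysis. The unconstrained problem is the place to decide this, since its limits apply to every algorithm for the kSKM.

For fixed $k\ge2$, let $\rho_k$ be the supremum of the ratios achievable with polynomially many value queries for unconstrained non-negative $k$-submodular maximization. The corresponding value for monotone functions is $\frac{k}{2k-1}$ [2, 6]. It is known that $\rho_2=\frac12$ [4, 16], and that $\rho_k=\frac k{2k-1}$ for $k\ge5$ [1, 2]. For $k=3,4$, the best upper bounds were the monotone ones.

**Our contributions.**

We prove that

$$0.5615\ldots=\frac{\sqrt{17}-3}{2}<\rho_k\le0.5644\qquad\text{for }k=3,4.$$

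The upper bound (Theorem 1) also holds for the kSKM. The lower bound (Theorem 2) is for the unconstrained problem. With the earlier results, this gives the following picture.

| $k$ | monotone | non-monotone |
|---|---|---|
| $2$ | $2/3$ | $1/2$ |
| $3$ | $3/5$ | **between 0.5615 and 0.5644** |
| $4$ | $4/7=0.5714\ldots$ | **between 0.5615 and 0.5644** |
| $\ge5$ | $k/(2k-1)$ | $k/(2k-1)$ |

Thus, among $k\ge2$, dropping monotonicity makes the unconstrained problem strictly harder exactly when $k\le4$.

Both proofs start from a step in Lemma 3 of [12]. Complete a partial solution using the optimal one. The value gained by doing so is at most the sum of the marginal gains at the partial solution. Our hard instance makes this inequality essentially an equality. It hides the optimum in two dimensions, and uses the other dimensions only to compensate for negative marginal gains. Our algorithm applies the inequality, and its reverse, along a family of nearby paths. The first-order effects of the different paths cancel, and a positive second-order gain remains.

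**Organizations.** Section 2 gives the preliminaries. Section 3 reduces hardness to finding a function of two variables, and Section 4 constructs one. Section 5 presents the algorithm. Section 6 discusses the earlier analysis and what remains open.

**Related work.**

Huber and Kolmogorov [5] introduced $k$-submodular functions. For the kSKM, Wang [14] improved the ratios of [12] to $\frac12$ in the monotone case and $\frac13$ in the non-monotone case. Chen *et al.* [3] later reached $\frac12$ in the non-monotone case.

For the unconstrained non-monotone problem, Ward and Živný [16] gave a constant ratio, and Iwata *et al.* [6] obtained $\frac12$. Oshima [9] obtained $\frac{k^2+1}{2k^2+1}$ for $k\ge3$ and $\frac{\sqrt{17}-3}2$ for $k=3$. Aggarwal [1] obtained $\frac k{2k-1}-\epsilon$ for $k\ge5$. To our knowledge, no ratio above $\frac{\sqrt{17}-3}2$ was known for $k=3$ or $k=4$.

Our lower bound on queries uses the hidden-partition method [4, 6, 13], with the one-sided cutoff of Chen [2]. The reduction of approximation to online linear optimization follows an idea found in [10, 11]. The perturbation in Section 5.2 was suggested by Kelley's second-variation test in optimal control [7].

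## 2 Preliminaries

We identify a tuple with its set $S$ of item-dimension pairs, called a *solution*. For an item $a$ not used by $S$, let $\Delta_{a,d}(S)=f(S\cup\{(a,d)\})-f(S)$. The function $f$ is *orthant submodular* if $\Delta_{a,d}(S)$ never increases as $S$ grows. It is *pairwise monotone* if $\Delta_{a,d}(S)+\Delta_{a,d'}(S)\ge0$ for all $d\ne d'$.

**Lemma 1** ([16]). *A function is $k$-submodular if and only if it is orthant submodular and pairwise monotone.*

Throughout, $f$ is non-negative and $k\ge3$. By pairwise monotonicity, some unconstrained optimal solution $OPT$ uses every item. All marginal gains lie in $[-M,M]$, where $M=\max_{a,d}\Delta_{a,d}(\varnothing)\le f(OPT)$.

Write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$. For $s\in\mathbb R^k$, let $|s|$ be the sum of its coordinates. Let $e_d$ be the unit vectors and $\mathbf 1$ the all-ones vector. The convex cone

$$C=\{s\in\mathbb R^k_{\ge0}:2s_d\le|s|\text{ for all }d\}$$

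contains $\mathbf 1$ in its interior.

A *fractional solution* $x$ gives each item a vector $x_a\in\mathbb R^k_{\ge0}$ with $|x_a|\le1$. Let $R\sim x$ independently place each item $a$ in dimension $d$ with probability $x_{a,d}$. The multilinear extension [15] is $F(x)=\mathbb E f(R)$. Its gradient block $\nabla_aF(x)\in\mathbb R^k$ has coordinates $\mathbb E\,\Delta_{a,d}(R-a)$, where $R-a$ is $R$ with item $a$ removed.

**Lemma 2.** *If $x\le x'$, then $\nabla_aF(x)\ge\nabla_aF(x')$. Moreover, $\langle s,\nabla_aF(x)\rangle\ge0$ for every $s\in C$.*

*Proof.* For the first claim, couple the two random solutions so that one contains the other. For the second, let $y=\nabla_aF(x)$. If some $y_j<0$, then all other coordinates are at least $-y_j$, so $\langle s,y\rangle\ge-y_j(|s|-2s_j)\ge0$. □

## 3 A useful lemma

Let $\Omega=\{(u,r):u,r\ge0,\ u+r<1\}$ and $w=1-u-r$. In Sections 3 and 4, subscripts denote partial derivatives.

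A *profile* is a $C^1$ function $\varphi:\Omega\to\mathbb R$ with $\varphi(0,0)=0$. We write $y=\varphi_u$ and $z=\varphi_r$. The profile is *admissible* if $y$ is $C^1$, the functions $y_u,y_r,z$ are locally Lipschitz, and almost everywhere

$$y_u,\ y_r,\ y_{uu},\ y_{ur}\le0,\tag{A1}$$

$$z_r\le0,\qquad z_r+wy_{rr}\le0,\tag{A2}$$

$$y+wy_u\ge0,\qquad z+wy_r\ge0,\qquad y+z+w(2y_u+y_r)\ge0.\tag{A3}$$

These conditions imply $y,z\ge0$, and hence $\varphi\ge0$.

**Lemma 3.** *Let $\varphi$ be admissible with $y(0,0)>0$, and let $\rho>\sup\varphi/y(0,0)$. For every $k\ge3$, a randomized $\rho$-approximation for unconstrained non-negative $k$-submodular maximization needs $e^{\Omega(n)}$ queries, even if $f(\varnothing)=0$.*

*Proof.* Fix a small $\delta>0$. For $p,q,r\ge0$ with $p+q+r<1$, put

$$b=(p-q-\delta)_+,\qquad u=p+q-b,\qquad G(p,q,r)=\varphi(u,r)+b\,y(u,r).$$

Then $0\le b\le w$ and $G\ge0$. If $b>0$, then $u=2q+\delta$. On both sides of the cutoff,

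$$G_p=y,\qquad G_q=y+2by_u,\qquad G_r=z+by_r.$$

So $\nabla G$ is locally Lipschitz. Where $p-q<\delta$, every second derivative of $G$ is one of $y_u,y_r,z_r$. Where $b>0$,

$$G_{pp}=0,\quad G_{pq}=2y_u,\quad G_{pr}=y_r,$$

$$G_{qq}=4by_{uu},\quad G_{qr}=y_r+2by_{ur},\quad G_{rr}=z_r+by_{rr}.$$

These are non-positive by (A1) and (A2), so $\nabla G$ is non-increasing in each variable. By (A1) and (A3), the quantities $G_p$, $G_r$, $G_p+G_q$ and $G_q+G_r$ are non-negative.

Choose $\sigma(a)\in\{1,2\}$ independently and uniformly for each item. For a solution $S$, count the items $a$ placed in dimension $\sigma(a)$, in dimension $3-\sigma(a)$, and in dimensions $3,\dots,k$. Let $p,q,r$ be these three counts divided by $n+2$, and set $f^\sigma(S)=G(p,q,r)$.

A marginal gain of $f^\sigma$ is the integral of a partial derivative of $G$ along a segment, so $f^\sigma$ is orthant submodular. To bound the sum of two marginal gains of an item, evaluate both derivatives at the point obtained by making both increments. That point has coordinate sum below $1$, and the two derivatives have a non-negative sum there. So $f^\sigma$ is pairwise monotone, and it is $k$-submodular by Lemma 1.

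For large $n$, placing every item $a$ in dimension $\sigma(a)$ gives value at least $A=(1-2\delta)y(\delta,0)$. We take $\delta$ small enough that $\sup\varphi/A<\rho$.

The function $f^0(S)=\varphi(p+q,r)$ does not depend on $\sigma$. For a fixed $S$, Hoeffding's inequality gives

$$\Pr[f^\sigma(S)\ne f^0(S)]\le\Pr[p-q>\delta]\le e^{-\delta^2n/2}.$$

Fix the random bits of an algorithm with $Q$ queries, and run it on $f^0$. Except with probability $(Q+1)e^{-\delta^2n/2}$, the two functions agree on all its queries and on its output. In that event the run on $f^\sigma$ is identical, and it returns value at most $\sup\varphi$. Averaging over the random bits and $\sigma$ gives $\rho\le\sup\varphi/A+(Q+1)e^{-\delta^2n/2}$, which proves the lemma. □

## 4 Hard Instance and Inapproximability Analysis

**Theorem 1.** *For every $k\ge3$, a randomized $0.5644$-approximation for non-negative $k$-submodular maximization needs $e^{\Omega(n)}$ value queries. This holds without constraints and with $f(\varnothing)=0$, and therefore also for the kSKM.*

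The statement for the kSKM follows by taking unit costs and budget $n$. The proof has three steps.

- **Step 1.** Section 4.1 gives an explicit profile that satisfies every condition except $y+wy_u\ge0$.
- **Step 2.** Section 4.2 repairs the profile where this condition fails.
- **Step 3.** Section 4.3 computes the ratio.

For any profile, write $K=-y_u$, $L=-y_r$ and $\Gamma=y+z-w(2K+L)$. Since $z_u=-L$ and $L_u=K_r$, we have

$$z+wy_r=\Gamma+2wK-y,\tag{4.1}$$

$$\Gamma_u=K-w(2K_u+K_r),\qquad z_r+wy_{rr}=\Gamma_r-2(K-wK_r).\tag{4.2}$$

### 4.1 A first profile

Let $\theta=0.7822$ and $r^*=1-\theta$. Define

$$P(x)=x^{2/3}+\tfrac{13}{20}x^{5/3},\qquad Y(r)=P(\theta)-P(1-r),$$

$$H(r)=Y(0)+\tfrac{81}{80}+\int_0^r(Y_+-2Y).$$

The function $Y$ is increasing and vanishes at $r^*$. Also,

$$Y''(r)\ge-\tfrac{13}{18}(1-r)^{-1/3}.\tag{4.3}$$

Consider the profile

$$\hat\varphi=H(r)-wY(r)-\tfrac3{20}(7-3r)w^{5/3}+\tfrac3{80}w^{8/3}.$$

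Differentiation gives

$$y=Y+\tfrac{7-3r}4w^{2/3}-\tfrac1{10}w^{5/3},\qquad z=y+H'-wY'+\tfrac9{20}w^{5/3},$$

$$K=\tfrac{7-3r-w}6\,w^{-1/3},\qquad L=K-Y'+\tfrac34w^{2/3},\qquad\Gamma=Y_+.\tag{4.4}$$

*Condition (A1).* The function $K$ is positive and decreasing in $w$, so $y_u,y_{uu}\le0$. Since $w\le1-r$,

$$L_u=K_r=\tfrac{7-3r-7w}{18}\,w^{-4/3}\ge0.$$

Moreover $y(0,r)=P(\theta)$ for all $r$, so $L=0$ at $u=0$. Hence $L\ge0$ everywhere.

*Condition (A2).* From $L\ge0$ we get $\Gamma_r\le Y'\le K+\frac34w^{2/3}$. Therefore

$$z_r=\Gamma_r-K-\tfrac32w^{2/3}-wY''\le-\tfrac34w^{2/3}+\tfrac{13}{18}w^{2/3}\le0,$$

where we used (4.3) and $w\le1-r$. By (4.2),

$$z_r+wy_{rr}\le-K+2wK_r+\tfrac34w^{2/3}=\tfrac{5w-2(7-3r)}{36}\,w^{-1/3}\le0.$$

*Condition (A3).* The third inequality is $\Gamma\ge0$. By (4.1),

$$z+wy_r=Y_-+\left(\tfrac{7-3r}{12}-\tfrac{7w}{30}\right)w^{2/3}\ge0.$$

The remaining expression $y+wy_u$ equals

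$$J(w,r)=Y(r)+\tfrac{7-3r}{12}w^{2/3}+\tfrac1{15}w^{5/3}.$$

It is non-negative for $r\ge r^*$, but is negative when $r<r^*$ and $w$ is small.

### 4.2 Repairing the profile

Let $r<r^*$. The function $J$ increases in $w$, with $J(0,r)<0$ and $J(1-r,r)\ge P(\theta)-1>0$. So it has a unique zero $w=\omega(r)\in(0,1-r)$. This zero is smooth in $r$ and tends to $0$ as $r\to r^*$. Let $\kappa(r)$ be the value of $K$ there.

Set $\varphi=\hat\varphi$, except in the region $\{r<r^*,\ w<\omega(r)\}$. In that region set

$$\varphi=W(r)-\tfrac12\kappa(r)w^2,$$

where $W(r)$ makes the two formulas agree at $w=\omega$. Then $y=\kappa w$ in the region. Since $J(\omega,r)=0$, the two formulas have the same $y$ and $y_u$ on the curve $w=\omega(r)$. Their difference thus vanishes to third order on the curve. So all derivatives up to order two agree there, and $\varphi$ has the required regularity.

**Lemma 4.** *For $r<r^*$, we have $\omega'<0$, $\kappa'>0$ and $\kappa''>0$.*

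*Proof.* As $1-r\ge\frac34$, we have $Y'\ge\frac54$ and $Y''\ge-1$. Treat $w$ and $r$ as the variables of $J$. At $w=\omega$,

$$J_r=Y'-\tfrac14\omega^{2/3}\ge1,\qquad0<\omega J_w=\tfrac{7-3r}{18}\omega^{2/3}+\tfrac19\omega^{5/3}\le\tfrac12.$$

Hence $\omega'=-J_r/J_w<0$. In the repaired region $L=\kappa-w\kappa'$. Comparing this with (4.4) on the curve gives $\omega\kappa'=Y'-\frac34\omega^{2/3}>0$. Differentiating this identity,

$$\omega\kappa''=Y''-\omega'\left(\kappa'+\tfrac12\omega^{-1/3}\right)=Y''+\frac{J_r^2}{\omega J_w}\ge1.\qquad\square$$

We now check the conditions in the repaired region.

*Condition (A1).* We have $K=\kappa>0$, $y_{uu}=0$ and $y_{ur}=-\kappa'<0$. Also $L=\kappa-w\kappa'$ is at least its value on the curve, which is non-negative.

*Condition (A3).* Here $y+wy_u=0$. By (4.2), $\Gamma_u=L\ge0$. Since $\Gamma=0$ on the curve, it follows that $\Gamma\ge0$.  Then (4.1) gives $z+wy_r=\Gamma+\kappa w\ge0$.

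*Condition (A2).* Direct differentiation gives

$$z_r+wy_{rr}=W''-\kappa+\tfrac12\kappa''w^2,\qquad z_r=W''-\kappa+2\kappa'w-\tfrac12\kappa''w^2.$$

For fixed $r$, the first expression is largest at $w=\omega$. Differentiating $\Gamma=0$ along the curve $u=1-r-\omega(r)$ gives $\Gamma_r=L(1+\omega')$ there. By (4.2), the largest value is therefore $L(\omega'-1)\le0$.

The second expression is concave in $w$ and increasing at $w=0$. If its maximum over $[0,\omega]$ is at $\omega$, it is non-positive by Section 4.1. Otherwise the maximum is attained where $w\kappa''=2\kappa'$, and there the two expressions are equal.

Hence $\varphi$ is admissible.

### 4.3 The ratio

Since $y\ge0$, the supremum of $\varphi$ for fixed $r$ is its limit as $w\to0$. For $r\ge r^*$ this limit is $H(r)$, and $H'=-Y\le0$. For $r<r^*$ it is $W(r)$, and $W'=\lim_{w\to0}\Gamma\ge0$. As $r\to r^*$, both $\omega$ and $\kappa\omega^2$ tend to $0$, so $W(r)\to H(r^*)$. Therefore

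$$\sup\varphi=H(r^*)=(2\theta-1)P(\theta)+\tfrac3{80}\left(28-\theta^{5/3}(32+13\theta)\right).$$

The last term is negative, because

$$\theta^5(32+13\theta)^3>0.29281\cdot74983>21952=28^3.$$

Since $y(0,0)=P(\theta)$, we obtain $\sup\varphi/y(0,0)<2\theta-1=0.5644$. Lemma 3 now gives Theorem 1.

## 5 Algorithm and Approximation Analysis

In this section $k\in\{3,4\}$, and the letters of Sections 3 and 4 are free for new uses. Put

$$\alpha=\tfrac{\sqrt{17}-3}2,\qquad\beta=\tfrac{1+\alpha}2=0.7807\ldots$$

These satisfy $\alpha\beta=1-\alpha=2-2\beta$ and $2/\beta=2+\alpha=2\beta+1$.

A *prior* is a probability vector $\pi$ on $[k]$. It represents a guess about an item's dimension in $OPT$. Let $\tau\in[0,1]$ be a time and let $\zeta\in[-1,1]$ index a path. Below we define a scalar function $s(\tau,\zeta)$. We also attach to each prior a probability vector $p$, a vector $v$ with $|v|=0$, and bounded vectors $B_o(\tau,\zeta)\in\mathbb R^k$ for $o\in[k]$.

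Given a prior $\pi_a$ for each item, these define the fractional solutions

$$x_a(\tau,\zeta)=\tau p_a+\Big(\int_0^\tau s(\tau',\zeta)\,d\tau'\Big)v_a.\tag{5.1}$$

The endpoint $x(1)$ will not depend on $\zeta$.

---

**Algorithm 1** Prior-Ascent

**Input:** Set $V$, non-negative $k$-submodular function $f$, number of rounds $T$, step size $\xi$
**Output:** A solution in $(k+1)^V$

1. Give every item the uniform prior.
2. **for** $j=1,\dots,T$ **do**
3. &emsp;Form the paths (5.1), and sample $S_j\sim x(1)$.
4. &emsp;Sample $\tau$ and $\zeta$ uniformly, and sample $R\sim x(\tau,\zeta)$.
5. &emsp;For all $a$ and $o$, set $\hat\ell_{a,o}=\sum_d(B_{a,o}(\tau,\zeta))_d\,\Delta_{a,d}(R-a)$.
6. &emsp;Replace each $\pi_a$ by the Euclidean projection of $\pi_a+\xi\hat\ell_a$ onto the simplex.
7. **return** the best of $S_1,\dots,S_T$.

---

**Theorem 2.** *There is an absolute constant $\delta_0>0$ such that, for $k\in\{3,4\}$ and suitable $T$ and $\xi$, Algorithm 1 has ratio at least $\frac{\sqrt{17}-3}2+\delta_0$ for unconstrained non-negative $k$-submodular maximization. It uses $O(n^3)$ value queries.*

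The proof consists of the following steps.

- **Step 1.** Section 5.1 shows that the analysis for ratio $\alpha$ has slack at all but finitely many priors.
- **Step 2.** Section 5.2 constructs a perturbation of size $\varepsilon$ that gains order $\varepsilon^2$.
- **Step 3.** Section 5.3 shows that the perturbation costs only $O(\varepsilon^3)$, for every prior.
- **Step 4.** Section 5.4 sums over the items and applies a regret bound.

### 5.1 Priors with slack

Call a prior *critical* if it puts mass $\frac12$ on each of two dimensions. Define

$$q(x)=\frac x{\beta+x},\qquad H(x_1,x_2)=1-x_1-x_2+2x_1q(x_2)+2x_2q(x_1).$$

Note that $x(1-q(x))=\beta q(x)$, $q(\frac12)=\frac\beta2$ and $q(1)=\alpha$.

**Lemma 5.** *If $\frac\beta2\le x_1\le1$ and $0\le x_2\le\min\{x_1,1-x_1\}$, then $H\le\beta$, with equality only at $(\frac12,\frac12)$. Near that point, for $x_1+x_2\le1$,*

$$\beta-H=\Theta\big((x_1-x_2)^2+1-x_1-x_2\big).$$

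*Proof.* For $x_1\ge\frac\beta2$ and $x_2\le\frac12$, we have $q(x_1)\ge\frac13$ and $q'(x_2)\ge\beta^3$. Hence $\partial H/\partial x_2\ge\beta^4-\frac13>0$. By symmetry, $H(x,x)$ is strictly increasing on $[\frac\beta2,\frac12]$. On the line $x_1+x_2=1$,

$$H=\frac{2(2\beta+1)\Pi}{\beta^2+\beta+\Pi},\qquad\Pi=x_1x_2=\frac{1-(x_1-x_2)^2}4.$$

This has a positive derivative in $\Pi$ and equals $\beta$ at $\Pi=\frac14$. Both claims follow. □

**Lemma 6.** *Let $\mathcal N$ be an open neighborhood of the critical priors. There is $\lambda_0>0$ such that every prior $\pi\notin\mathcal N$ has a vector $p^\circ\ge0$ with $|p^\circ|\le1-\lambda_0$, and uniformly bounded vectors $L^\circ_o\ge(1-\alpha)e_o$, satisfying*

$$L_o^\circ+p^\circ-e_o\in C\quad(o\in[k]),\qquad\sum_o\pi_oL^\circ_o=\beta p^\circ.$$

*Proof.* We omit the superscript. Order the dimensions so that $\pi_1\ge\dots\ge\pi_k$, and let $q_d=q(\pi_d)$. For a level $t\in[0,q_1]$, put

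$$p_d=\max\{q_d,t\},\qquad b_d=\beta p_d-\pi_d(1-p_d)=(\beta+\pi_d)(p_d-q_d),$$

$$r_o=\Big(2\max_{d\ne o}p_d-\sum_{d\ne o}p_d\Big)_+.$$

At $t=0$ we have $b=0$, and at $t=q_1$ all $r_o$ vanish. So some $t$ satisfies $|b|=\sum_o\pi_or_o$. Fix such a $t$. Let $\hat b=b/|b|$, or $\hat b=e_k$ if $b=0$, and define

$$L_o=(1-p_o)e_o+r_o\hat b.$$

Then $\sum_o\pi_oL_o=\beta p$. Also $L_o\ge(1-\alpha)e_o$, since $p_o\le\alpha$.

If $r_o=0$, then $L_o+p-e_o\in C$ by the definition of $r_o$. If $r_o>0$, let $j$ maximize $p_d$ over $d\ne o$. Then $p_j$ is strictly larger than another coordinate, so $\hat b_j=0$. The $j$-th coordinate of $L_o+p-e_o$ thus equals the sum of the others, and this vector again lies in $C$.

It remains to show that $|p|<1$ for every such $t$ unless $\pi$ is critical. The uniform bound then follows, because the pairs $(\pi,t)$ with $\pi\notin\mathcal N$ and $|b|=\sum_o\pi_or_o$ form a compact set.

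Suppose that $|p|\ge1$. If $k=3$, set $\pi_4=p_4=0$. We have

$$\beta|p|=\sum_o\pi_o|L_o|,\qquad|L_o|=\max\Big\{1-p_o,\ 1-|p|+2\max_{d\ne o}p_d\Big\}.\tag{5.2}$$

*Case 1: $p_2\le p_3+p_4$.* Then $r_1=0$ and $\pi_1|L_1|=\beta q_1$. Let $\psi(x)=\max\{1-x,2q_1\}$. By (5.2) and Chebyshev's sum inequality,

$$\beta(1-q_1)\le\sum_{o=2}^4\pi_o\psi(p_o)\le\frac{1-\pi_1}3\sum_{o=2}^4\psi(p_o).$$

Scale $(p_2,p_3,p_4)$ down so that its sum is $1-q_1$. This does not decrease $\psi$, and each coordinate is then at most $\frac{1-q_1}2$. By convexity, the last sum is at most

$$\psi(0)+2\psi\big(\tfrac{1-q_1}2\big)=\max\{2+q_1,\ 1+4q_1,\ 6q_1\}.$$

Multiplying by $\beta+\pi_1$ and maximizing over $\pi_1$ gives

$$\beta^2\le\max\Big\{\frac{(3+2\beta)^2}{36},\ \frac{(5+\beta)^2}{60},\ \frac12\Big\}<0.58.$$

This contradicts $\beta^2>0.6$.

*Case 2: $p_2>p_3+p_4$.* Then $p_2=q_2$ and $q_1+2q_2>1$. So $q_1>\frac13$, that is, $\pi_1>\frac\beta2$. Also $q_1\le\frac12$: otherwise $\pi_1>\beta$ and $q_2<q(1-\beta)=1-\beta$, which gives $q_1+2q_2<\alpha+2-2\beta=1$.

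Since $r_1,r_2>0$, (5.2) gives $|L_1|\le2q_2$ and $|L_2|\le2q_1$. It also gives $|L_o|\le1$ for $o\ge3$. Hence $\beta\le H(\pi_1,\pi_2)$, and $\pi$ is critical by Lemma 5. □

### 5.2 A second-order gain

Let $w=1-\tau$ and $\eta(\tau)=\tau w^2$. Primes denote derivatives in $\tau$, and $\mathbb E_\zeta$ is the average over $[-1,1]$. The function $\mu$ below will be the weight that the analysis places on the completion of $x$ by the optimal solution.

**Lemma 7.** *There are a constant $m_0>0$ and polynomials $s,\mu,K,\gamma$ in $(\varepsilon,\tau,\zeta)$ such that:*

(a) *$s=\varepsilon\zeta\eta'+\varepsilon^2s_2(\tau)$, $\ \mu=\alpha+2s/\beta^2+O(\varepsilon^2)$, $\ K=\alpha-2s-\mu$, and $\gamma=O(\varepsilon^2)$;*

(b) *$\mu(\beta-s)-\gamma=2(1-\beta+s)+O(\varepsilon^3)$;*

(c) *$\chi=\mu'+K/w$ is a polynomial with $\mathbb E_\zeta\chi=0$, and $\gamma=\varepsilon\eta\int_\zeta^1\chi\,d\zeta$;*

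(d) *$\mathbb E_\zeta\,\mu(0,\zeta)=\alpha+m_0\varepsilon^2$.*

*Proof.* Let $\nu=1+\beta^2$, and define

$$G=\eta''-\frac{\nu\eta'}w,\qquad A=\frac{2(\eta'^2+\eta G)}{3\beta^3},\qquad m=\beta^2w^{-\nu}\int_\tau^1(1-t)^{\nu-1}A(t)\,dt.$$

These are polynomials in $w$, and $A$ and $m$ are divisible by $w^2$. Also $wm'=\nu m-\beta^2A$. Set $s_2=\beta^2(m-A)/2$ and

$$\mu=\alpha+\frac{2s}{\beta^2}+\frac{\varepsilon^2}{\beta^3}\Big(2\zeta^2\eta'^2+(1-\zeta^2)\eta G\Big).$$

Define $s$, $K$, $\chi$ and $\gamma$ as in the statement. Then $K$ is divisible by $w$. Since $\mathbb E_\zeta\zeta^2=\frac13$,

$$\mathbb E_\zeta\mu=\alpha+\varepsilon^2m,\qquad\mathbb E_\zeta K=-\varepsilon^2(\nu m-\beta^2A),$$

and so $\mathbb E_\zeta\chi=0$. Next, $\chi=2\varepsilon\zeta G/\beta^2+O(\varepsilon^2)$, which gives

$$\gamma=\varepsilon^2(1-\zeta^2)\eta G/\beta^2+O(\varepsilon^3).$$

Part (b) follows by expanding $\mu(\beta-s)$ and using $\alpha\beta=2-2\beta$ and $2/\beta-\alpha=2$.

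It remains to show that $m_0=m(0)$ is positive. With $U=\eta^2/2$, we have $\eta'^2+\eta G=U''-\nu U'/w$. Two integrations by parts, whose boundary terms vanish, give

$$m_0=\frac2{3\beta}\int_0^1\big(w^{\nu-1}U''-\nu w^{\nu-2}U'\big)\,d\tau=\frac{2(2-\nu)}{3\beta}\int_0^1w^{\nu-3}U\,d\tau.$$

This is positive because $\nu<2$. □

Since $\eta(0)=\eta(1)=0$, the paths (5.1) have a common endpoint, and $\partial x_a/\partial\zeta=\varepsilon\eta v_a$.

### 5.3 A rule for every prior

**Lemma 8.** *There is a constant $\Lambda>0$ such that the following holds for all sufficiently small $\varepsilon>0$. Every prior $\pi$ has a probability vector $p$, a vector $v$ with $|v|=0$, and uniformly bounded vectors $L_o(\tau,\zeta)$ such that, with $\dot x=p+sv$ and $X=\mu\dot x+\gamma v$,*

$$\dot x\ge0,\qquad L_o\ge|K|e_o,\qquad L_o+X-\mu e_o\in C\quad(o\in[k]),\tag{5.3}$$

$$(1+\Lambda\varepsilon^3)\dot x-X-\sum_o\pi_o(L_o+Ke_o)\in C.\tag{5.4}$$

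Algorithm 1 uses these vectors $p$ and $v$, together with $B_o=L_o+Ke_o$.

*Proof.* We first treat a small open neighborhood $\mathcal N$ of the critical priors. By symmetry, let $\pi$ be near $\pi^*=(\frac12,\frac12,0,\dots)$. Let $\omega$ be the uniform distribution on dimensions $3,\dots,k$. Write $X_{\ge3}=\sum_{d\ge3}X_d$ and $\delta=\pi_1-\pi_2$. Define

$$L_1=(\mu-X_1)e_1+(X_2-X_{\ge3})\omega,\qquad L_2=(\mu-X_2)e_2+(X_1-X_{\ge3})\omega,$$

and $L_o=\mu e_o$ for $o\ge3$. The average $\mathcal L(\mu,X)=\sum_o\pi_oL_o$ is linear in $(\mu,X)$.

*Choice of $p$ and $v$.* The linear system $\mathcal L(1,p^\circ)=\beta p^\circ$ has a unique solution, which is smooth in $\pi$. It has $p_d^\circ=q(\pi_d)$ for $d=1,2$. Summing its equations gives

$$(1-|p^\circ|)(\beta+\pi_1+\pi_2)=\beta-H(\pi_1,\pi_2).$$

Let $\lambda=(1-|p^\circ|)/k$ and $p=p^\circ+\lambda\mathbf1$. By Lemma 5, $\lambda=\Theta(\delta^2+\pi_{\ge3})$. Set

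$$v_d=\frac{2\big((1-\pi_d)p_d/\beta^2-\pi_d\big)}{1-\alpha+\alpha\pi_d}\quad(d=1,2),\qquad v=v_1e_1+v_2e_2-(v_1+v_2)\omega.$$

At $\pi^*$, these formulas give

$$p=\tfrac\beta2(e_1+e_2)+(1-\beta)\omega,\qquad v=-\tfrac12(e_1+e_2)+\omega.$$

This $p$ is interior to $C$, and $p_1=p_2>p_{\ge3}$.

*Proof of (5.3).* We have $X=\alpha p+O(\varepsilon)$ and $K=O(\varepsilon)$. So for small $\mathcal N$ and $\varepsilon$, the two inequalities hold and $X\in C$. The latter settles $o\ge3$. For $o=1,2$, coordinate $3-o$ of $L_o+X-\mu e_o$ equals the sum of the other coordinates, and all coordinates are non-negative.

*Proof of (5.4).* Let $\Sigma=\dot x-X-\mathcal L(\mu,X)-K\pi$. We need $\Sigma+\Lambda\varepsilon^3\dot x\in C$. For $d=1,2$,

$$\Sigma_d=\dot x_d-(1-\pi_d)X_d-\pi_d(\alpha-2s).\tag{5.5}$$

At $\pi^*$, Lemma 7(b) gives $X_1=X_2=1-\beta+s+O(\varepsilon^3)$. So (5.5) equals $\frac12(2\beta-1-\alpha)+O(\varepsilon^3)=O(\varepsilon^3)$. The remaining part of $\Sigma$ is $(\dot x_{\ge3}-X_1)\omega=O(\varepsilon^3)$. Thus $\Sigma=O(\varepsilon^3)$ at $\pi^*$.

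For general $\pi$, expand $\Sigma$ in powers of $\varepsilon$.

- The constant term is $\lambda b(\pi)$, where $b(\pi)=\alpha(\beta\mathbf1-\mathcal L(0,\mathbf1))$. At $\pi^*$, this vector is $\alpha(\beta+\frac12,\beta+\frac12,\beta)$ for $k=3$ and $\alpha(\beta+\frac12)\mathbf1$ for $k=4$. Both are interior to $C$.
- The linear term vanishes in coordinates $1$ and $2$. This follows from (5.5), the choice of $v$, and the expansion $X=\alpha p+s(2p/\beta^2+\alpha v)+O(\varepsilon^2)$. Its other coordinates are smooth, even in $\delta$, and zero at $\pi^*$. So the linear term is $O(\varepsilon(\delta^2+\pi_{\ge3}))=O(\varepsilon\lambda)$.
- The quadratic term is smooth and zero at $\pi^*$, so it is $O(\varepsilon^2(|\delta|+\pi_{\ge3}))$. Since $\varepsilon^2|\delta|\le\varepsilon\delta^2+\varepsilon^3$, it is $O(\varepsilon\lambda+\varepsilon^3)$.

Consequently,

$$\Sigma+\Lambda\varepsilon^3\dot x=\lambda\big(b(\pi)+O(\varepsilon)\big)+\varepsilon^3\big(\Lambda\dot x+O(1)\big),$$

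with implied constants independent of $\Lambda$. For small $\mathcal N$ and $\varepsilon$, the vectors $b(\pi)$ and $\dot x$ stay in a compact subset of the interior of $C$. Both summands therefore lie in $C$ once $\Lambda$ is large and $\varepsilon$ is small. Fix such $\mathcal N$ and $\Lambda$.

*Priors outside $\mathcal N$.* Take $p^\circ$ and $L_o^\circ$ from Lemma 6. Set

$$\lambda=(1-|p^\circ|)/k,\qquad p=p^\circ+\lambda\mathbf1,\qquad v=0,\qquad L_o=\mu L_o^\circ.$$

Then (5.3) holds for small $\varepsilon$. The vector in (5.4) is $(1-\alpha)\lambda\mathbf1+O(\varepsilon)$. It lies in $C$ for small $\varepsilon$, since $\lambda\ge\lambda_0/k$. □

### 5.4 The approximation ratio

Let $o_a$ be the dimension of item $a$ in $OPT$. For the current priors, let $\ell_{a,o}=\mathbb E\,\hat\ell_{a,o}$. By the formula for the gradient,

$$\ell_{a,o}=\int_0^1\mathbb E_\zeta\langle B_{a,o},\nabla_aF(x)\rangle\,d\tau.$$

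**Lemma 9.** *For small $\varepsilon$ and any priors,*

$$(1+\Lambda\varepsilon^3)F(x(1))\ge(\alpha+m_0\varepsilon^2)f(OPT)-\sum_a\langle\ell_a,e_{o_a}-\pi_a\rangle.$$

*Proof.* Since $|x_a|=\tau$, the completion $h_a=x_a+we_{o_a}$ is a fractional solution. Put $y_a=\nabla_aF(x)$, $g_a=\nabla_aF(h)$ and $D=F(h)-F(x)$. Integrating the gradient from $x$ to $h$ and using Lemma 2, we get

$$w\sum_ag_{a,o_a}\le D\le w\sum_ay_{a,o_a}.\tag{5.6}$$

Consider the potential

$$\Phi(\tau)=\mathbb E_\zeta\big[(1+\Lambda\varepsilon^3)F(x)+\mu D\big].$$

We have $\Phi(1)=(1+\Lambda\varepsilon^3)F(x(1))$. By Lemma 7(d) and $f(\varnothing)\ge0$, we also have $\Phi(0)\ge(\alpha+m_0\varepsilon^2)f(OPT)$.

The derivative $\Phi'$ contains the term $\mathbb E_\zeta[\mu'D]$, where $\mu'=\chi-K/w$. By Lemma 7(c) and integration by parts in $\zeta$,

$$\mathbb E_\zeta[\chi D]=\mathbb E_\zeta\Big[\gamma\sum_a\langle v_a,g_a-y_a\rangle\Big].$$

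By (5.6), $-KD/w\ge\sum_a(K_-g_{a,o_a}-K_+y_{a,o_a})$. So $\Phi'$ is at least the average over $\zeta$ of a sum with one term per item. With the index $a$ omitted, that term is

$$\big\langle(1+\Lambda\varepsilon^3)\dot x-X,\ y\big\rangle+\big\langle X-\mu e_o+K_-e_o,\ g\big\rangle-K_+y_o.$$

By (5.3) and Lemma 2, the second inner product is at least $-\langle L_o-K_-e_o,g\rangle$. This is at least $-\langle L_o-K_-e_o,y\rangle$, because $L_o-K_-e_o\ge0$ and $g\le y$. The whole term is therefore at least

$$\big\langle(1+\Lambda\varepsilon^3)\dot x-X-B_o,\ y\big\rangle\ge\Big\langle\sum_d\pi_dB_d-B_o,\ y\Big\rangle,$$

where the inequality uses (5.4) and Lemma 2. Summing over the items and integrating over $\tau$ proves the lemma. □

We use the following standard regret bound.

**Proposition 1** ([17]). *Run projected gradient ascent for $T$ rounds on a compact convex set of diameter at most $d_0$, with vectors $\hat\ell^j$ of norm at most $g_0$ and step size $d_0/(g_0\sqrt T)$. Then the iterates $\pi^j$ satisfy $\sum_j\langle\hat\ell^j,\pi-\pi^j\rangle\le d_0g_0\sqrt T$ for every $\pi$ in the set.*

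If $M=0$, then $f$ is constant. Otherwise, apply Proposition 1 to the product of the $n$ simplices, with $d_0=\sqrt{2n}$ and $g_0=O(M\sqrt n)$, and take $\xi$ to be the stated step size. Average Lemma 9 over the rounds and take expectations. Since $M\le f(OPT)$, the output $S$ satisfies

$$\mathbb Ef(S)\ge\frac{\alpha+m_0\varepsilon^2-O(n/\sqrt T)}{1+\Lambda\varepsilon^3}\,f(OPT).$$

Fix $\varepsilon$ small enough that $\alpha\Lambda\varepsilon\le m_0/2$. Then let $T$ be a sufficiently large multiple of $n^2$. The ratio exceeds $\alpha$ by a constant. Computing $M$ takes $O(n)$ queries, and so does each round. This completes the proof of Theorem 2.

## 6 Discussions

The analyses in [6, 9] process one item at a time. Given its marginal gains $y$, they choose a distribution $p$ such that

$$g_o-\langle p,g\rangle\le c\,\langle p,y\rangle$$

for every dimension $o$ and every pairwise monotone $g\le y$. They then conclude a ratio of $\frac1{1+c}$.

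This condition forces $c\ge\beta$ for every $k\ge3$. Take $y=(1,1,\alpha,\dots,\alpha)$, and consider the two choices $o=1$, $g=(1,-\alpha,\alpha,\dots,\alpha)$ and $o=2$, $g=(-\alpha,1,\alpha,\dots,\alpha)$. For every $p$, the average of the two left-hand sides is exactly $\beta\langle p,y\rangle$. So this analysis cannot beat $\frac1{1+\beta}=\alpha$. Theorem 2 shows that it is not optimal for $k=3,4$, and Theorem 1 shows that $\alpha$ is within $0.003$ of the truth.

We have not determined $\rho_3$ and $\rho_4$ exactly, and we do not know whether they are equal. The constant $\delta_0$ is small and we have not computed it. Finally, our algorithm does not handle a binding budget. For the non-monotone kSKM with $k=3,4$, the ratio $\frac12$ of [3] and Theorem 1 leave open whether the knapsack constraint lowers the threshold further.

## References

[1] V. Aggarwal, 'Geometry-dependent approximation for non-monotone k-submodular maximization', arXiv:2610.04049, (2026).

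[2] S. Chen, 'A tight oracle threshold for k-submodular maximization', arXiv:2610.26677, (2026).

[3] S. Chen, S. Chen, S. Gao, Z. Jiang, C. Wang, and W. Yang, 'Beyond 1/3-approximation: Random greedy for constrained k-submodular maximization', arXiv:2609.15677, (2026).

[4] U. Feige, V. S. Mirrokni, and J. Vondrák, 'Maximizing non-monotone submodular functions', *SIAM Journal on Computing*, **40**(4), 1133–1153, (2011).

[5] A. Huber and V. Kolmogorov, 'Towards minimizing k-submodular functions', in *ISCO*, pp. 451–462, (2012).

[6] S. Iwata, S. Tanigawa, and Y. Yoshida, 'Improved approximation algorithms for k-submodular function maximization', in *SODA*, pp. 404–413, (2016).

[7] H. J. Kelley, 'A second variation test for singular extremals', *AIAA Journal*, **2**(8), 1380–1382, (1964).

[8] N. Ohsaka and Y. Yoshida, 'Monotone k-submodular function maximization with size constraints', in *NeurIPS*, pp. 694–702, (2015).

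[9] H. Oshima, 'Improved randomized algorithm for k-submodular function maximization', *SIAM Journal on Discrete Mathematics*, **35**(1), 1–22, (2021).

[10] M. Pedramfar and V. Aggarwal, 'From linear to linearizable optimization: A novel framework with applications to stationary and non-stationary DR-submodular optimization', in *NeurIPS*, (2024).

[11] T. Soma, 'No-regret algorithms for online k-submodular maximization', in *AISTATS*, pp. 1205–1214, (2019).

[12] Z. Tang and C. Wang, 'Improved analysis of greedy algorithm on k-submodular knapsack', in *ECAI*, (2023). doi:10.3233/FAIA230534.

[13] J. Vondrák, 'Symmetry and approximability of submodular maximization problems', *SIAM Journal on Computing*, **42**(1), 265–304, (2013).

[14] C. Wang, 'A 1/2-approximation for budgeted k-submodular maximization', arXiv:2507.12875, (2025).

[15] B. Wang and H. Zhou, 'Multilinear extension of k-submodular functions', arXiv:2107.07103, (2021).

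[16] J. Ward and S. Živný, 'Maximizing k-submodular functions and beyond', *ACM Transactions on Algorithms*, **12**(4), 1–26, (2016).

[17] M. Zinkevich, 'Online convex programming and generalized infinitesimal gradient ascent', in *ICML*, pp. 928–936, (2003).
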